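# Sharp Learning-Rate Conditions for a Monotone Error Sequence in Online Gradient Training of Pi-Sigma Networks, and Their Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of online gradient training is known to decrease at every epoch for suitable learning rates of order $1/m$. We ask whether such rates are necessary. We consider Pi-Sigma networks with analytic activation, smoothing $L_{1/2}$ regularization and momentum of second order in the learning rate.

Let $t_m$ be the sum of the first $m$ rates, and let $\Lambda$ be the largest Hessian eigenvalue at the stationary points of a sublevel set. Assume an explicit non-vanishing condition at a point where $\Lambda$ is attained. We prove that a predetermined schedule gives a monotone error, once its rates are small and uniformly over initial weights with gradient bounded away from zero, if and only if
$$\sup_m\eta_me^{\Lambda t_m}<\infty\quad\text{and}\quad\sum_m\eta_m^2e^{\Lambda t_m}<\infty .$$
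This guarantee is costly. At a nondegenerate minimizer with least curvature $\mu<\Lambda$, every such schedule reduces the error, from almost every point of the basin, no faster than $m^{-2\mu/\Lambda-o(1)}$. Under a related condition at a sparse minimizer, the exponent is of order $a^{3/2}$, where $a$ is the smoothing parameter. For a single typical initial weight and rates near $1/(lm)$, we also find the exact threshold on $l$ when the sample order is fixed and the least curvature is simple.

**Keywords:** Pi-Sigma neural network, online gradient method, smoothing $L_{1/2}$ regularization, momentum, monotonicity.

## 1. Introduction

The Pi-Sigma network [1] multiplies the outputs of several linear units and passes the product through an activation function. It is commonly trained by the online gradient method [2, 3], which updates the weights after each sample. A smoothed $L_{1/2}$ penalty [4] may be added to encourage sparsity, and a momentum term to speed up training.

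An online update need not be a descent step. Wu, Feng and Li [5] nevertheless showed that the error at the ends of the epochs is monotone for suitable rates of order $1/m$. The standard rule in this literature is
$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+l, \tag{1}$$
with $l$ large and $\eta_0$ small. Mohamed et al. [6] treat Pi-Sigma networks with the smoothed penalty and momentum. They obtain monotonicity from an inequality of the form $\|\nabla E\|^2\ge\gamma\eta_m\sum_j\|\nabla f_j\|^2$, their (74), and then deduce boundedness and convergence from monotonicity.

Convergence alone is known for much more general rates [7, 8], without any claim of monotonicity. For strongly convex sums, Gürbüzbalaban, Ozdaglar and Parrilo [9] show that rates $1/(lm)$ reduce the error like $m^{-2}$ when $l$ is *below* the strong convexity constant, and can be very slow otherwise. The known conditions for monotonicity and for speed thus pull in opposite directions. This raises a question: **which learning rates make the error decrease from the first epoch on, and must they be slow?**

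The monotonicity conditions cited above are only sufficient, and we know of no necessary condition. We give a criterion that is both, for an individual training problem satisfying a non-vanishing condition. It ranges over all vanishing, nonsummable schedules, with no regularity assumed. It shows that a uniform guarantee forces the sum of the rates to grow at most logarithmically, so the restriction in [5, 6] is not an artifact of the proofs.

The bias vector used below appears, without momentum, in [9, 10]. Our construction of non-monotone runs is a finite-interval form of the classical Lyapunov–Perron method.

Section 2 describes the algorithm, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Online gradient method with smoothing $L_{1/2}$ regularization and momentum

Let $(\xi^j,O^j)$, $1\le j\le J$, be the training samples. Collect the weight vectors $\omega_1,\dots,\omega_N$ of the summing units into $w\in\mathbb R^d$. With activation $\sigma$, the error on sample $j$ is
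$$L_j(w)=\tfrac12\Big(O^j-\sigma\Big(\prod_{n=1}^N\omega_n\cdot\xi^j\Big)\Big)^2 .$$
Following [4], let $h_a=\sqrt{s_a}$, where $s_a(t)=|t|$ for $|t|\ge a$ and
$$s_a(t)=-\frac{t^4}{8a^3}+\frac{3t^2}{4a}+\frac{3a}8\qquad(|t|<a).$$
For $\lambda>0$ put
$$f_j(w)=L_j(w)+\frac\lambda J\sum_{s=1}^dh_a(w_s),\qquad E=\sum_{j=1}^Jf_j. \tag{2}$$

Epoch $m$ presents the samples in an order $\pi_m$. The sequence of orders is prescribed in advance and may vary with $m$. Starting from $w^{m,0}=x_m$, the epoch computes
$$w^{m,j}=w^{m,j-1}-\eta_mp^{m,j}+\tau\eta_m^2\|p^{m,j}\|\,u^{m,j-1},\qquad p^{m,j}=\nabla f_{\pi_m(j)}(w^{m,j-1}), \tag{3}$$
and sets $x_{m+1}=w^{m,J}$. Here $u^{m,j-1}$ is the preceding weight increment scaled to unit length. It is zero if that increment is zero or does not exist. The constant $\tau\ge0$ is fixed: $\tau=0$ means no momentum, and $\tau=1$ gives momentum of the size used in [6].

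A *schedule* is a positive sequence with $\eta_m\to0$ and $\sum\eta_m=\infty$. We write $t_m=\sum_{i<m}\eta_i$. The *run from $(x,k)$* starts at epoch $k$ with $x_k=x$. It is *monotone* if $E(x_{m+1})\le E(x_m)$ for all $m\ge k$. Taking $k$ large expresses the usual requirement of a small initial rate. For rule (1), it simply replaces $\eta_0$ by $\eta_k$.

Fix a nonempty sublevel set $\Omega=\{E\le c_0\}$.

**Definition.** A schedule is *uniformly monotone* if, for every $\delta>0$, there is $k_0$ such that the run from $(x,k)$ is monotone whenever $k\ge k_0$, $x\in\Omega$ and $\|\nabla E(x)\|\ge\delta$.

## 3. Main results

Let $\Lambda(x)$ be the largest eigenvalue of $\nabla^2E(x)$. Let $\Lambda_\Omega$ be its maximum over the stationary points in $\Omega$. Theorems 1–3 hold for any finite sum $E=\sum f_j$ under the indicated assumptions.

**(A1)** Each $f_j$ is $C^2$ with locally Lipschitz Hessian, and $\Omega$ is compact.

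**(A2)** There are $C_0>0$ and $\theta\in(0,1]$ such that $\Lambda(x)\le\Lambda_\Omega+C_0\|\nabla E(x)\|^\theta$ on $\Omega$.

Both hold automatically for (2) when $\sigma$ is real analytic (Lemma 6).

At a stationary point $w^*$ write $H=\nabla^2E(w^*)$, $H_j=\nabla^2f_j(w^*)$ and $g_j=\nabla f_j(w^*)$. For $m\ge1$, with $\pi_m(0):=\pi_{m-1}(J)$, define the *bias vector*
$$b_m=\sum_{i<j}H_{\pi_m(j)}g_{\pi_m(i)}-\tau\sum_{j=1}^J\|g_{\pi_m(j)}\|\frac{g_{\pi_m(j-1)}}{\|g_{\pi_m(j-1)}\|}. \tag{4}$$
If $\tau=0$, the second sum is omitted. **If $\tau>0$, every statement involving (4) includes the assumption that all $g_j\ne0$.** The vector $b_m$ takes finitely many values. For a fixed order it is a single vector $b$.

Call $w^*$ *biased* if $E(w^*)<c_0$, $\Lambda(w^*)>0$ and $Hb_m\ne0$ for all $m$. Call it *strongly biased* if, in addition, some eigenvector $e$ for $\Lambda(w^*)$ satisfies $b_m\cdot e>0$ for all $m$. For a fixed order, the latter just says that $b$ is not orthogonal to the top eigenspace.

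For $\nu>0$ consider the condition
$$\sup_m\eta_me^{\nu t_m}<\infty\quad\text{and}\quad\sum_m\eta_m^2e^{\nu t_m}<\infty. \tag{$C_\nu$}$$

**Theorem 1 (criterion).** Assume (A1).

(a) If (A2) holds and $(C_\nu)$ holds for some positive $\nu\ge\Lambda_\Omega$, then the schedule is uniformly monotone.

(b) If the schedule is uniformly monotone and $w^*$ is biased, then $(C_\nu)$ holds for all $0<\nu<\Lambda(w^*)$.

(c) If, moreover, $w^*$ is strongly biased, then $(C_\nu)$ also holds for $\nu=\Lambda(w^*)$.

In particular, suppose that (A2) holds and that $\Lambda_\Omega$ is attained at a strongly biased point. Then a schedule is uniformly monotone if and only if it satisfies $(C_{\Lambda_\Omega})$. Rule (1) is uniformly monotone if and only if $l>\Lambda_\Omega$.

To state the cost, let $\varphi_t$ be the flow of $-\nabla E$. Let $\bar w$ be a local minimizer with positive definite Hessian and least eigenvalue $\mu$. Its *basin* is the set of $x$ with $\varphi_t(x)\to\bar w$. We say that $x\neq\bar w$ in the basin *approaches $\bar w$ along $e$* if
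$$\frac{\varphi_t(x)-\bar w}{\|\varphi_t(x)-\bar w\|}\to e,$$
where $e$ is a unit eigenvector for $\mu$.

By Hartman's theorem [11], a vector field with locally Lipschitz derivative is $C^1$-conjugate to its linear part near a sink. Hence almost every point of the basin approaches $\bar w$ along some such $e$. If $\mu$ is simple, each of the two directions occurs on a nonempty open set.

**Theorem 2 (cost).** Assume (A1). Suppose that there is a biased point $w^*$, and put $\kappa=\Lambda(w^*)$. Then every uniformly monotone schedule satisfies
$$\limsup_{m\to\infty}\frac{t_m}{\log m}\le\frac1\kappa. \tag{5}$$
Let $\bar w$ be a minimizer as above with $\mu<\kappa$; it may equal $w^*$. For almost every $x$ in its basin and all large $k$, the run from $(x,k)$ satisfies
$$E(x_m)-E(\bar w)\ge m^{-2\mu/\kappa-o(1)}\qquad(m\to\infty). \tag{6}$$
If (A2) holds and $\kappa=\Lambda_\Omega$, the exponent cannot be improved: rule (1) with any $l>\kappa$ is uniformly monotone and gives order $m^{-2\mu/l}$.

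The threshold is different if monotonicity is required from only one typical initial weight.

**Theorem 3 (a single initial weight).** Assume (A1), a fixed order, and a schedule with $1/\eta_{m+1}-1/\eta_m\to l\in[0,\infty)$. Let $w^*$ be a local minimizer with $b\ne0$ and Hessian eigenvalues $0<\mu=\mu_1<\mu_2\le\dots\le\mu_d$. Let $e_i$ be corresponding orthonormal eigenvectors, and let $x$ approach $w^*$ along $e_1$. Put $b^i=b\cdot e_i$ and
$$\Gamma(r)=\sum_{i\ge2}\frac{r\mu_i(b^i)^2}{(\mu_i-r)^2},\qquad
l_c=\begin{cases}0,&b^1\ge0,\\ \sup\{r\in[0,\mu]:4\Gamma(r)<(b^1)^2\},&b^1<0.\end{cases}$$
If $l>l_c$, the run from $(x,k)$ is monotone for every large $k$. If $l<l_c$, it fails to be monotone for every large $k$.

Rates $c(m+1)^{-\alpha}$ with $0<\alpha<1$ have $l=0$. So, when $b^1\ne0$, they fail from a whole open set of initial weights, however small the initial rate is.

Finally, we determine how the cost depends on the smoothing. Let $E^\circ=\sum_jL_j+\lambda\sum_s|w_s|^{1/2}$ be the unsmoothed error.

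**Theorem 4 (Pi-Sigma networks).** Let $\sigma$ be real analytic. Let $w^\circ$ have nonempty support $\mathcal A$ and nonempty zero set $\mathcal Z$, with $E^\circ(w^\circ)<c_0$. Assume:

1. The restriction of $E^\circ$ to the coordinates in $\mathcal A$ is stationary at $w^\circ$. Its Hessian $H^\circ$ there is positive definite, with least eigenvalue $\mu^\circ$.
2. For each order $\pi$ used, some $s\in\mathcal Z$ satisfies $\sum_j\big(j-\frac{J+1}2\big)\partial_sL_{\pi(j)}(w^\circ)\ne0$.
3. If $\tau>0$, no $\nabla L_j(w^\circ)$ equals the mean of these $J$ vectors.

Then, for small $a$, the error (2) has a biased nondegenerate local minimizer $w^a$, and $w^a\to w^\circ$ as $a\to0$. Rule (1) is uniformly monotone for $l>\Lambda_\Omega$ and is not for $l<\Lambda(w^a)$. Both of these numbers equal
$$\big(\sqrt{3/2}+o(1)\big)\lambda a^{-3/2}\qquad(a\to0).$$
For every uniformly monotone schedule, (6) holds at $w^a$ with
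$$\frac{2\mu}{\kappa}=\big(\sqrt{8/3}+o(1)\big)\frac{\mu^\circ a^{3/2}}\lambda .$$

**Example.** Take any $N$, $\sigma(t)=t$, and the samples $((1,0),0)$ and $((1,1),2)$. At $\omega_n=(e^{\vartheta_n},0)$ we have
$$E^\circ=(e^{\sum\vartheta_n}-1)^2+1+\lambda\sum_n e^{\vartheta_n/2}.$$
For small $\lambda$ this has a stationary point with positive definite Hessian and all $e^{\vartheta_n}=u$ close to $1$. In a zero coordinate, the derivatives of $L_1$ and $L_2$ are $0$ and $(u^N-2)u^{N-1}\neq0$. Thus conditions 1–3 hold for both orders.

## 4. Proofs

We assume (A1) throughout. The letter $C$ denotes constants that do not depend on the epoch. Near a stationary point $w^*$ we write
$$y_m=x_m-w^*,\qquad \Phi(y)=\nabla E(w^*+y)-Hy,$$
so that $\|\Phi(y)\|\le C\|y\|^2$. Let $u_m=u^{m,0}$, and define $\beta_m$ by
$$x_{m+1}=x_m-\eta_m\nabla E(x_m)+\eta_m^2\beta_m. \tag{7}$$
Both $\beta_m$ and $u_{m+1}$ are functions of $(x_m,u_m)$, given $\eta_m$ and $\pi_m$. When $\tau=0$, the directions $u_m$ play no role and are ignored.

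**Lemma 1.** (i) On each compact set there is $B\ge1$ such that $\|\beta_m\|\le B$ whenever $x_m$ lies in the set and $\eta_m$ is small.

(ii) Let $w^*$ be stationary, with all $g_j\neq0$ if $\tau>0$. For $x_m$ near $w^*$ and $\eta_m$ small, $\beta_m$ and $u_{m+1}$ depend continuously on $(x_m,u_m)$, where $\|u_m\|\le1$. Given $\varepsilon>0$, we have $\|\beta_m-b_m\|\le\varepsilon$ if $u_m$ is computed from some $(x_{m-1},u_{m-1})$ and $\|y_{m-1}\|,\|y_m\|,\eta_{m-1},\eta_m$ are small enough.

*Proof.* Write $\pi=\pi_m$. By (3),
$$w^{m,j}-x_m=-\eta_m\sum_{i\le j}\nabla f_{\pi(i)}(x_m)+O(\eta_m^2).$$
Expanding each $p^{m,j}$ about $x_m$ gives
$$\beta_m=\sum_{i<j}\nabla^2f_{\pi(j)}(x_m)\nabla f_{\pi(i)}(x_m)+\tau\sum_j\|\nabla f_{\pi(j)}(x_m)\|u^{m,j-1}+O(\eta_m).$$
This proves (i).

In (ii) with $\tau>0$, each increment $-\eta_m(p^{m,j}-\tau\eta_m\|p^{m,j}\|u^{m,j-1})$ is nonzero, so its direction is continuous. As $(y_m,\eta_m)\to0$, that direction tends to $-g_{\pi(j)}/\|g_{\pi(j)}\|$, uniformly in $u_m$. Applying this in epochs $m-1$ and $m$ gives (4). ∎

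**Lemma 2.** For $x_m$ in a compact set and $\eta_m$ small, put $z_m=\nabla E(x_m)/\eta_m$. Then
$$E(x_{m+1})-E(x_m)=-\eta_m^3\Big[\|z_m\|^2-z_m\cdot\beta_m+O\big(\eta_m(\|z_m\|^2+1)\big)\Big]. \tag{8}$$
In particular, if $\|\nabla E(x_m)\|\ge2B\eta_m$, then the error falls by at least $\eta_m\|\nabla E(x_m)\|^2/4$.

*Proof.* Apply Taylor's formula with $x_{m+1}-x_m=\eta_m^2(\beta_m-z_m)$. If $\|z_m\|\ge2B$, the bracket is at least $(\frac12-C\eta_m)\|z_m\|^2$. ∎

The next lemma steers a run to a prescribed point near $w^*$. Suppose $\kappa=\Lambda(w^*)>0$, and consider only indices with $\kappa\eta_n\le\frac12$. Put
$$M_{i,m}=\prod_{n=i}^{m-1}(I-\eta_nH)^{-1},\qquad P_{i,m}=\prod_{n=i}^{m-1}(1-\kappa\eta_n)^{-1}.$$
Then $\|M_{i,m}\|=P_{i,m}\ge e^{\kappa(t_m-t_i)}$. For a given final epoch $m$, define
$$A_i=\eta_mP_{i,m},\qquad S_i=\sum_{n=i}^{m-1}\eta_n^2P_{i,n+1},\qquad Q_i=A_i+S_i .$$
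These satisfy
$$Q_m=\eta_m,\qquad(1-\kappa\eta_i)Q_i=Q_{i+1}+\eta_i^2. \tag{9}$$
Enlarge $B$ so that it also bounds all $\|b_n\|$.

**Lemma 3.** Let $w^*$ be as in Lemma 1(ii), with $\kappa>0$. Fix $D\ge B+1$ and $\varepsilon\in(0,1)$. For each sufficiently small $r>0$ there is $k_0$ with the following property.

If $k_0\le k<m$, $r\le Q_k\le3r$ and $\|v\|\le D-1$, then some run starting at epoch $k$ satisfies
$$y_m=\eta_mv,\qquad\|\beta_m-b_m\|\le\varepsilon,\qquad\|y_k\|\le DQ_k,$$
and
$$\Big\|y_k-\eta_mM_{k,m}v+\sum_{n=k}^{m-1}\eta_n^2M_{k,n+1}b_n\Big\|\le3\varepsilon Q_k. \tag{10}$$

*Proof.* Consider the compact convex set of sequences $(y_k,\dots,y_{m-1})$ with $\|y_i\|\le DQ_i$. For such a sequence, start from $u_k=0$ and compute $\beta_n$ and $u_{n+1}$ successively from $(w^*+y_n,u_n)$. Define
$$T(y)_i=\eta_mM_{i,m}v+\sum_{n=i}^{m-1}M_{i,n+1}\big(\eta_n\Phi(y_n)-\eta_n^2\beta_n\big).$$
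By (9), $Q_i\le Q_k\le3r$. So $T$ is continuous by Lemma 1, for small $r$ and large $k_0$.

Equation (9) also gives $P_{i,n}Q_n\le Q_i$ and $\kappa\eta_nQ_n\le Q_n-Q_{n+1}$. Therefore
$$\sum_{n=i}^{m-1}P_{i,n+1}\eta_n\|\Phi(y_n)\|\le2CD^2Q_i\sum_{n=i}^{m-1}\eta_nQ_n\le\frac{2CD^2}{\kappa}Q_i^2\le\varepsilon Q_i \tag{11}$$
when $r$ is small. It follows that
$$\|T(y)_i\|\le(D-1)A_i+BS_i+\varepsilon Q_i\le DQ_i .$$
By Brouwer's theorem, $T$ has a fixed point. Together with $y_m=\eta_mv$, the fixed point satisfies
$$y_{i+1}=(I-\eta_iH)y_i-\eta_i\Phi(y_i)+\eta_i^2\beta_i ,$$
which is (7). Hence it is a run.

Lemma 1(ii) gives $\|\beta_n-b_n\|\le\varepsilon$ for $k<n\le m$. Replacing these $\beta_n$ by $b_n$ changes $T(y)_k$ by at most $\varepsilon S_k$. Replacing $\beta_k$ by $b_k$ changes it by at most $4B\eta_k^2$, which is at most $\varepsilon r$ for large $k_0$. Together with (11), this proves (10). ∎

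**Lemma 4.** Let $x$ be a non-stationary point in the basin of a local minimizer, and fix $T>0$. Let $n=n(k)$ be the first index with $t_n-t_k\ge T$. Then the run from $(x,k)$ satisfies
$$\max_{k\le m\le n}\|x_m-\varphi_{t_m-t_k}(x)\|\to0\qquad(k\to\infty).$$
For large $k$, the error decreases in each of the epochs $k,\dots,n-1$.

*Proof.* By Lemma 1(i), (7) is Euler's method with local error $O(\eta_m^2)$. The discrete Gronwall inequality bounds the maximum by $C_T\sup_{m\ge k}\eta_m$. The gradient is bounded away from zero on a finite segment of the flow, so Lemma 2 applies. ∎

**Lemma 5.** Let $x$ approach $\bar w$ along $e$. Suppose that $\eta_m\le Ke^{-\nu t_m}$ for some $K$ and some $\nu>\mu$. Then, for all large $k$, the run from $(x,k)$ is monotone, and $E(x_m)-E(\bar w)\asymp e^{-2\mu t_m}$ as $m\to\infty$.

*Proof.* Define $y_m$, $H$ and $\Phi$ at $\bar w$. Take $T$ large, so that $\rho=\|\varphi_T(x)-\bar w\|$ is small. By Lemma 4, for large $k$ we have $\|y_n\|\le2\rho$ and $e\cdot y_n\ge\rho/2$.

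Put $\Pi_m=\prod_{i=n}^{m-1}(1-\mu\eta_i)$ and $X_m=y_m/\Pi_m$. The hypothesis implies $\sum\eta_m^2<\infty$, so $\Pi_m\asymp e^{-\mu(t_m-t_n)}$ uniformly in large $k$. By (7),
$$X_{m+1}=\frac{I-\eta_mH}{1-\mu\eta_m}X_m+r_m,\qquad\|r_m\|\le2C\eta_m\Pi_m\|X_m\|^2+\frac{2B\eta_m^2}{\Pi_m}.$$
The matrix here is symmetric, has norm $1$ and fixes $e$. Moreover,
$$\sum_{m\ge n}\eta_m\Pi_m\le\frac1\mu,\qquad\sum_{m\ge n}\frac{\eta_m^2}{\Pi_m}\le Ce^{-\nu t_n}\sum_{m\ge n}\eta_me^{-(\nu-\mu)(t_m-t_n)}\to0\quad(k\to\infty).$$
As long as $\|X_m\|\le3\rho$, the sum of the $\|r_m\|$ is therefore at most $18C\rho^2/\mu+o(1)\le\rho/4$. By induction, $\|X_m\|\le3\rho$ and $e\cdot X_m\ge\rho/4$ for all $m\ge n$. This gives the stated order of the error.

It also gives $\|\nabla E(x_m)\|\ge\mu\rho\Pi_m/8$, whereas $\eta_m/\Pi_m\le Ce^{-\nu t_n}\to0$. Lemmas 2 and 4 now give monotonicity. ∎

**Lemma 6.** If $\sigma$ is real analytic, then (2) satisfies (A1) and (A2). Moreover,
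$$\Lambda_\Omega\le\sqrt{3/2}\,\lambda a^{-3/2}+C,$$
with $C$ independent of $a$.

*Proof.* The function $s_a$ is convex and $C^2$, and its second derivative is Lipschitz. It satisfies $s_a(t)\ge\max(|t|,3a/8)$ and $0\le s_a''\le3/(2a)$. So (A1) holds, and $\Omega$ lies in a ball independent of $a$. Also
$$h_a''\le\frac{s_a''}{2\sqrt{s_a}}\le h_a''(0)=\sqrt{3/2}\,a^{-3/2},$$
which gives the bound on $\Lambda_\Omega$.

For (A2) we use Łojasiewicz's inequality [12, Theorem 6.4]. It states that if $F$ and $G$ are continuous subanalytic functions on a compact subanalytic set, and $F$ vanishes wherever $G$ does, then $|F|\le C|G|^\theta$ for some $\theta\in(0,1]$. Since $L_j$ is analytic and $h_a$ is semialgebraic, it applies on $\Omega$ to $F=\max(\Lambda(\cdot)-\Lambda_\Omega,0)$ and $G=\|\nabla E\|$. ∎

### Proof of Theorem 1

*Part (a).* Put $G_m=\|\nabla E(x_m)\|$. For $x_m\in\Omega$, (7) gives
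$$\nabla E(x_{m+1})=\big(I-\eta_m\nabla^2E(x_m)\big)\nabla E(x_m)+O(\eta_m^2).$$
By (A2), for large $m$,
$$G_{m+1}\ge G_m\big(1-\nu\eta_m-C_0\eta_mG_m^\theta\big)-C\eta_m^2. \tag{12}$$
For large $m$, the right side is increasing in $G_m$ on $[0,\max_\Omega\|\nabla E\|]$.

It suffices to treat small $\delta$. Put $T_m=t_m-t_k$ and $\rho_k=1$, and define
$$\rho_{m+1}=\rho_m-\nu^2\eta_m^2-2C_0\delta^\theta\eta_me^{-\theta\nu T_m}-2C\delta^{-1}\eta_m^2e^{\nu T_m}.$$
For large $k$ we have $\sum_{m\ge k}\eta_me^{-\theta\nu T_m}\le2/(\theta\nu)$. The other two series tend to zero as $k\to\infty$, by $(C_\nu)$. Choosing first $\delta$ small and then $k$ large gives $\frac12\le\rho_m\le1$ for all $m\ge k$.

We claim that
$$x_m\in\Omega\quad\text{and}\quad G_m\ge\delta\rho_me^{-\nu T_m}. \tag{13}$$
This holds at $m=k$. Assume it at $m$. By $(C_\nu)$ we have $\eta_me^{\nu T_m}\le Ce^{-\nu t_k}$, so $G_m\ge2B\eta_m$ for large $k$. By Lemma 2 the error decreases, and hence $x_{m+1}\in\Omega$.

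Now insert (13) into (12) and multiply by $e^{\nu T_{m+1}}/\delta$. Since $e^{\nu\eta_m}(1-\nu\eta_m)\ge1-\nu^2\eta_m^2$ and $e^{\nu\eta_m}\le2$, we obtain (13) at $m+1$. Thus the error decreases at every epoch.

*Parts (b) and (c).* Put $\kappa=\Lambda(w^*)$. Let $e$ be a unit eigenvector for $\kappa$, chosen in part (c) so that $b_m\cdot e\ge c_1>0$ for all $m$. Assuming that the conclusion fails, we construct arbitrarily late non-monotone runs with initial gradient bounded below.

*Step 1: points at which the error rises.* Let $H^+$ be the pseudoinverse of $H$. The vectors $b_m'=HH^+b_m$ are nonzero and take finitely many values. Choose $\zeta>0$ with $4\zeta\kappa\le\min_m\|b_m'\|$, and put
$$v_m^\pm=\tfrac12H^+b_m\pm\zeta e .$$
Then
$$\|Hv_m^\pm\|^2-Hv_m^\pm\cdot b_m=\zeta^2\kappa^2-\tfrac14\|b_m'\|^2\le-3\zeta^2\kappa^2 .$$
If $y_m=\eta_mv_m^\pm$, then $z_m=Hv_m^\pm+O(\eta_m)$. So (8) gives $E(x_{m+1})>E(x_m)$, provided that $\|\beta_m-b_m\|\le\varepsilon$ with $\varepsilon$ small and that $m$ is large. Fix $D\geq B+1$ with $\|v_m^\pm\|\le D-1$ for all $m$.

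*Step 2: the linear prediction is large.* For $v=v_m^\pm$, the vector that approximates $y_k$ in (10) has $e$-component $F\pm\zeta A_k$, where
$$F=\tfrac12A_k\,e\cdot H^+b_m-\sum_{n=k}^{m-1}\eta_n^2P_{k,n+1}\,b_n\cdot e .$$
For one of the two signs, its absolute value is $|F|+\zeta A_k$. We show that there are a constant $c_2>0$ and an infinite set $\mathcal M$ of final epochs such that, for every large $k$,
$$|F|+\zeta A_k\ge c_2Q_k\quad(m\in\mathcal M,\ m>k),\qquad\sup_{m\in\mathcal M,\,m>k}Q_k=\infty. \tag{14}$$

Suppose that (c) fails, and let $\mathcal M$ contain all epochs. The first assertion follows from $c_1S_k\le|F|+DA_k$. The second follows from $P_{k,n}\ge e^{\kappa(t_n-t_k)}$ and the failure of $(C_\kappa)$.

Suppose that (b) fails. Boundedness of $\eta_me^{\nu't_m}$ implies $(C_\nu)$ for all $\nu<\nu'$. Hence $\eta_me^{\nu t_m}$ is unbounded for some $0<\nu<\kappa$. Let $\mathcal M$ consist of its record times, that is, the $m$ with $\eta_ie^{\nu t_i}\le\eta_me^{\nu t_m}$ for all $i\le m$. For these $m$,
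$$\frac{S_k}{A_k}=\sum_{i=k}^{m-1}\frac{\eta_i^2}{\eta_mP_{i+1,m}}\le2\sum_{i=k}^{m-1}\eta_ie^{-(\kappa-\nu)(t_m-t_i)}\le\frac2{\kappa-\nu}.$$
Also $A_k\ge\eta_me^{\kappa(t_m-t_k)}\to\infty$ along $\mathcal M$. So (14) holds again.

*Step 3: construction of the run.* Fix $\varepsilon\le c_2/6$ small enough for Step 1, and then fix $r$ small. Given any large $k_1$, use (14) to choose $m\in\mathcal M$ with $Q_{k_1}\ge r$. Let $k\le m$ be the largest index with $Q_k\ge r$. By (9), $k_1\le k<m$ and $Q_k\le3r$.

Apply Lemma 3 with the sign selected in Step 2. The resulting run is not monotone, by Step 1. By (10) and (14), it satisfies $|e\cdot y_k|\ge c_2r/2$, and also $\|y_k\|\le3Dr$. For small $r$ we therefore have $x_k\in\Omega$ and
$$\|\nabla E(x_k)\|\ge\tfrac12\kappa c_2r-C(3Dr)^2\ge\tfrac14\kappa c_2r .$$
This lower bound does not depend on $k_1$, which contradicts uniform monotonicity.

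Finally, rule (1) has $\eta_m\sim1/(lm)$ and $t_m=l^{-1}\log m+O(1)$. So it satisfies $(C_\nu)$ exactly when $l>\nu$. ∎

### Proof of Theorem 2

Let $0<\nu<\kappa$. By Theorem 1(b), for large $m$,
$$e^{\nu t_{m+1}}-e^{\nu t_m}\le2\nu\eta_me^{\nu t_m}\le C .$$
Hence $t_m\le\nu^{-1}\log m+O(1)$. Letting $\nu\uparrow\kappa$ proves (5).

Now take $\nu\in(\mu,\kappa)$. Lemma 5 applies to almost every $x$ in the basin and gives $E(x_m)-E(\bar w)\asymp e^{-2\mu t_m}$. Together with (5), this is (6). The last assertion follows from Theorem 1(a) and Lemma 5, since rule (1) has $t_m=l^{-1}\log m+O(1)$. ∎

### Proof of Theorem 3

If $l>\mu$, then $\eta_m\sim1/(lm)$ and $t_m=(1/l+o(1))\log m$. So Lemma 5 applies with any $\nu\in(\mu,l)$. From now on assume $l\le\mu$. If $d=1$, let $\mu_2$ be any number above $\mu$.

We choose small parameters in the order $\delta$, $\varepsilon$, $\rho$, with $\varepsilon,\rho\le\delta$, and then take $k$ large. Here $\rho=\|\varphi_T(x)-w^*\|$ for a large $T$, and $n$ is as in Lemma 4. That lemma gives monotonicity up to epoch $n$.

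*Step 1: rescaling.* Near $w^*$ we have $\|y_{m+1}\|\le(1-\mu\eta_m/2)\|y_m\|+B\eta_m^2$. So $\|y_m\|\le2\rho$ for all $m\ge n-1$. Put $Y_m=y_m/\eta_m$. Since $\eta_m/\eta_{m+1}=1+(l+o(1))\eta_m$, (7) and Lemma 1(ii) give, for $m\ge n$,
$$Y_{m+1}=Y_m+\eta_m\big(-(H-lI)Y_m+b+r_m\big),\qquad\|r_m\|\le\varepsilon(\|Y_m\|+1). \tag{15}$$

*Step 2: an invariant cone.* Define
$$Y^\circ=\sum_{i\ge2}\frac{b^ie_i}{\mu_i-l},\qquad\alpha_m=Y_m\cdot e_1,\qquad W_m=\|Y_m-\alpha_me_1-Y^\circ\|,\qquad V_m=|\alpha_m|+R .$$
Here $R$ is fixed, with $R\ge1+\|Y^\circ\|$ and $R\geq 2|b^1|/(\mu_2-\mu)$. We claim that $W_m\le\delta V_m$ for all $m\ge n$.

This holds at $m=n$, because the direction of $Y_n$ is close to $e_1$ and $\|Y_n\|\to\infty$ as $k\to\infty$. If it holds at $m$, then $\|r_m\|\le2\varepsilon V_m$, and (15) gives
$$W_{m+1}\le\big(1-\eta_m(\mu_2-l)\big)\delta V_m+2\varepsilon\eta_mV_m,$$
$$V_{m+1}\ge\Big(1-\eta_m(\mu-l)-\tfrac12\eta_m(\mu_2-\mu)-2\varepsilon\eta_m\Big)V_m .$$
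The claim follows once $8\varepsilon\le\delta(\mu_2-\mu)$.

*Step 3: reduction to one variable.* We have $z_m=HY_m+O(\rho\|Y_m\|)$ and $\|HY^\circ\|^2-HY^\circ\cdot b=\Gamma(l)$. Hence (8) and (15) give
$$E(x_{m+1})-E(x_m)=-\eta_m^3\big[q(\alpha_m)+O(\delta V_m^2)\big],\qquad q(\alpha)=\mu^2\alpha^2-\mu b^1\alpha+\Gamma(l), \tag{16}$$
$$\big|\alpha_{m+1}-\alpha_m-\eta_m\big(b^1-(\mu-l)\alpha_m\big)\big|\le2\varepsilon\eta_mV_m. \tag{17}$$
The constant implied in (16) is independent of $\delta$. For small $\eta_m$, the lower bound on $\alpha_{m+1}$ given by (17) is an increasing function of $\alpha_m$. Recall also that $\alpha_n\to+\infty$ as $k\to\infty$.

*Case 1: $(b^1)^2<4\Gamma(l)$.* Then $q(\alpha)\ge c(|\alpha|+R)^2$ on $\mathbb R$ for some $c>0$. For small $\delta$, (16) shows that the run is monotone.

*Case 2: $b^1>0$ and $l>0$.* Choose $\alpha_*>b^1/\mu$ with $(\mu-l)\alpha_*<b^1$. For small $\varepsilon$, (17) preserves the inequality $\alpha_m\ge\alpha_*$. On that half-line, $q(\alpha)\ge c(\alpha+R)^2$. So the run is monotone.

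*Case 3: $b^1<0$, $l<\mu$ and $(b^1)^2>4\Gamma(l)$.* Put $\alpha_*=b^1/(2\mu)$. For small $\varepsilon$, (17) gives $\alpha_{m+1}\le\alpha_m+\eta_mb^1/4$ while $\alpha_m\ge\alpha_*$. Since $\sum\eta_m=\infty$, there is a first $m$ with $\alpha_m<\alpha_*$. At that epoch, $\alpha_m=\alpha_*+O(\eta_{m-1})$. Since $q(\alpha_*)=\Gamma(l)-(b^1)^2/4<0$, (16) shows that the error rises.

On $[0,\mu]$, the function $\Gamma$ is continuous, vanishes at $0$, and is either identically zero or strictly increasing. It is strictly increasing if $b^1=0$, because $b\ne0$. Hence Cases 1 and 2 cover $l_c<l\le\mu$, and Case 3 covers $l<l_c$. ∎

### Proof of Theorem 4

Write $L=\sum_jL_j$, $w_{\mathcal Z}=a\chi$ and $\epsilon=\sqrt a$. Note that $h_a(t)=\sqrt a\,h_1(t/a)$. For $w_{\mathcal A}$ near $w^\circ_{\mathcal A}$ and $a$ small, the stationarity equations are
$$\partial_sL(w_{\mathcal A},\epsilon^2\chi)+\frac{\lambda\operatorname{sgn}w_s}{2|w_s|^{1/2}}=0\quad(s\in\mathcal A),$$
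$$\lambda h_1'(\chi_s)+\epsilon\,\partial_sL(w_{\mathcal A},\epsilon^2\chi)=0\quad(s\in\mathcal Z).$$
At $\epsilon=0$ they have the solution $(w^\circ_{\mathcal A},0)$, with invertible Jacobian $\operatorname{diag}(H^\circ,\sqrt{3/2}\,\lambda I)$. The implicit function theorem gives a stationary point $w^a\to w^\circ$ with $\chi\to0$. Moreover, $E(w^a)\to E^\circ(w^\circ)<c_0$.

The diagonal blocks of the Hessian at $w^a$ are
$$H^\circ+o(1)\qquad\text{and}\qquad\lambda a^{-3/2}\big(\sqrt{3/2}\,I+o(1)\big),$$
and its off-diagonal blocks are bounded. A Schur complement shows that its least eigenvalue tends to $\mu^\circ$. Its largest eigenvalue is $(\sqrt{3/2}+o(1))\lambda a^{-3/2}$. By Lemma 6, $\Lambda_\Omega$ has the same asymptotics.

It remains to check that $w^a$ is biased. Since $\sum_jg_j=0$ and the penalty is shared equally among the samples,
$$g_j=\nabla L_j(w^a)-\tfrac1J\nabla L(w^a).$$
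These vectors are bounded. If $\tau>0$, they are nonzero for small $a$ by condition 3. For $s\in\mathcal Z$ and $\pi=\pi_m$, (4) gives
$$(b_m)_s=\frac\lambda Jh_a''(w^a_s)\sum_i(J-i)(g_{\pi(i)})_s+O(1)=-\frac\lambda Jh_a''(w_s^a)\sum_i\Big(i-\frac{J+1}2\Big)\partial_sL_{\pi(i)}(w^a)+O(1).$$
Since $h_a''(w_s^a)\to\infty$, condition 2 gives $b_m\ne0$ for all $m$ when $a$ is small. The Hessian is invertible, so $w^a$ is biased. Theorems 1 and 2 complete the proof. ∎

## 5. Conclusions

Under the stated non-vanishing conditions, a uniform guarantee of monotonicity requires the learning rate to decay exponentially in its own running sum. The exponent is the largest curvature at a stationary point. For rule (1) the threshold is exactly $l>\Lambda_\Omega$, and no predetermined schedule with this guarantee achieves a better convergence exponent than rule (1) does as $l\downarrow\Lambda_\Omega$. Smoothing the $L_{1/2}$ penalty creates curvature of order $\lambda a^{-3/2}$ at the pruned weights. The convergence exponent compatible with the guarantee therefore vanishes as the smoothing is removed.

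The cost comes from demanding the guarantee uniformly with rates fixed in advance. For one typical initial weight, Theorem 3 gives a threshold $l_c\le\mu$. The state-dependent choice $\eta_m=\min\{\bar\eta,\|\nabla E(x_m)\|/(2B)\}$, with $\bar\eta$ small, is monotone on $\Omega$ by Lemma 2, but it needs the full gradient.

We prove no necessary condition at stationary points where $Hb_m=0$, and Theorem 3 leaves the value $l=l_c$ undecided.
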